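# On the symmetry needed to locate a kinked peak at the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the mode of a density that has a kink there. The two flanks of the peak have the same derivatives at the mode, except possibly at the orders in a known set $\Lambda\subset\mathbb N$. If the flanks range over a Denjoy–Carleman class, a $\sqrt n$-consistent estimator exists if and only if the class is quasi-analytic and $\sum_{\lambda\in\Lambda}1/\lambda<\infty$. If the flanks are power series on $[0,1)$ with bounded coefficients, the minimax rate is $n^{-1/2}\prod_{\lambda\in\Lambda,\,\lambda\le\log n}(1+1/\lambda)$. Whenever this is slower than $n^{-1/2}$, we find the exact constant and an asymptotically normal kernel estimator attaining it. In this class, symmetry up to order $k$ leaves the rate $n^{-1/2}\log n$ unchanged and divides the constant by $k+1$.

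**AMS subject classification:** 62G05, 62G20, 41A30

**Key words and phrases:** mode, kink, local symmetry, minimax lower bound, asymptotic efficiency, Müntz's theorem, quasi-analyticity

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ and mode $\theta$. Since Parzen (1962), the standard estimator of $\theta$ has been a maximizer of

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).\tag{1}$$

Smooth peaks are treated by Eddy (1980) and Romano (1988), and cusps by Ehm (1996). If $f$ is only known to fall off linearly from $\theta$, the minimax rate is $n^{-1/3}$ (Arias-Castro, Qiao and Zheng, 2022). If $f$ is exactly symmetric, the rate $n^{-1/2}$ is available (Stone, 1975; for kernel mode estimators see Chacón and Fernández Serrano, 2024).

Ziegler (2003) proposed an assumption between these two. Call a kink *symmetric at order $k$* if

$$f^{(k)}(\theta+0)=(-1)^kf^{(k)}(\theta-0).\tag{2}$$

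He assumed (2) for $k=1,2$ and stated a normal limit law whose rate is at best $n^{-2/7}$. We ask how far such a result can be improved by smoother flanks, further orders of symmetry and better estimators.

Let $\Lambda\subset\mathbb N=\{1,2,\dots\}$ be the known set of orders at which (2) may fail, so that Ziegler's case is $\Lambda=\{3,4,\dots\}$. For flanks in a Denjoy–Carleman class, Theorem 1 shows that the rate $n^{-1/2}$ is attainable exactly when the class is quasi-analytic and $\sum_{\lambda\in\Lambda}1/\lambda<\infty$. Thus finitely many conditions (2) never suffice, although infinitely many of them may be dropped.

For flanks given on $[0,1)$ by power series with bounded coefficients, the minimax rate turns out to be $\Pi(\log n)/\sqrt n$, where

$$\Pi(x)=\prod_{\lambda\in\Lambda,\ \lambda\le x}\Big(1+\frac1\lambda\Big).\tag{3}$$

Theorem 2 gives the exact constant whenever $\Pi$ is unbounded. In Ziegler's case the best asymptotic standard deviation is

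$$\frac{\log n}{3\pi\,|f'(\theta+0)|}\sqrt{\frac{f(\theta)}{2n}}.\tag{4}$$

The lower bounds on the rate also hold at single densities, along subsequences. Hence they limit pointwise results of Ziegler's kind as well as uniform ones.

The closest earlier work concerns change points in derivatives and in indirect observations (Müller, 1992; Neumann, 1997; Cheng and Raimondo, 2008). Goldenshluger, Tsybakov and Zeevi (2006) found the minimax rates in white noise. For a kink on a background that is analytic *across* the change point, their rate is $\sqrt{\log n/n}$, up to constants. Its counterpart here is the case in which $\Lambda$ consists of the odd numbers. That analyticity can make the bias negligible and lead to exact constants is known from Golubev and Levit (1996). We know of no earlier result relating the attainable accuracy to the set of orders of symmetry.

Section 2 lists the assumptions, and Sections 3 and 4 prepare the upper and lower bounds. The theorems follow in Sections 5 and 6. Section 7 shows by an example that Ziegler's limit theorem fails as stated; we make no use of that theorem.

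## 2 Assumptions

The *flanks* of a function $f$ about $\theta$ are $f_\pm(t)=f(\theta\pm t)$, $t\ge0$. Fix $b>0$ and $\Lambda\subset\mathbb N$.

**Assumption $\mathcal F$.** For some $\theta=\theta(f)$, the density $f$ satisfies

$$f(x)\le f(\theta)-b\min(|x-\theta|,1)\quad\text{for all }x,\tag{5}$$

$$f_+^{(k)}(0)=f_-^{(k)}(0)\quad\text{for all }k\notin\Lambda.\tag{6}$$

We combine this with one of two smoothness assumptions. In the first, $M_0,M_1,\dots$ are fixed positive numbers with $M_k^2\le M_{k-1}M_{k+1}$. In the second, $M>0$ is fixed.

**Assumption $\mathcal C$.** The flanks are infinitely differentiable on $[0,1)$, and

$$\|f\|_*:=\sup_{\pm,\ k\ge0,\ 0\le t<1}|f_\pm^{(k)}(t)|/M_k\le1.\tag{7}$$

**Assumption $\mathcal A$.** On $[0,1)$ the flanks equal their Taylor series at $0$, and

$$\|f\|_*:=\sup_{\pm,\ k\ge0}|f_\pm^{(k)}(0)|/(M\,k!)\le1.\tag{8}$$

The resulting classes are denoted by $\mathcal F_C$ and $\mathcal F_A$. Below, *smooth* means infinitely differentiable under $\mathcal C$, and equal to the Taylor series at $0$ under $\mathcal A$.

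A member of the class is *inner* if $\|f\|_*<1$, if (5) holds with some $b'>b$, and if its flanks are positive and smooth on $[0,\rho)$ for some $\rho>1$. We always assume that the class contains an inner density. Put

$$p=\tfrac12(f_++f_-),\qquad r=\tfrac12(f_+-f_-),\qquad a=a(f)=-p'(0).$$

Then $f'$ jumps by $-2a$ at $\theta$. By (5), $a\ge b$ and $f(\theta)\ge b$.

**Remarks** (a) The Laplace density $\frac12e^{-|x|}$ is inner for every $\Lambda$, provided $b\le0.3$ and $\inf_kM_k>\frac12$, respectively $M>\frac12$.

(b) We give the classes the metric $\int|f-g|+\sup|f-g|$. By (5), $b\min(|\theta(f)-\theta(g)|,1)\le\sup|f-g|$. On compact subsets of $[0,1)$, each derivative of the flanks is bounded uniformly over the class. Along a Cauchy sequence, therefore, the modes converge, and by the Arzelà–Ascoli theorem the flanks converge locally uniformly with all derivatives. So both classes are complete, and $\theta(f)$ and $f^{(k)}_\pm(0)$ depend continuously on $f$.

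We write $\tilde O(\cdot)$ and $\tilde O_P(\cdot)$ for bounds that hold up to a power of $\log n$.

**Assumption $\mathcal K$.** The bandwidth $h\in(0,1)$ is fixed. The kernel vanishes outside $[-1,1]$, and

$$K(u)=\int_{|u|}^1Q(t)\,dt\quad\text{for }|u|\le1.\tag{9}$$

Here $Q=Q_n$ is continuous, $\int_0^1Q=1$, and $\sup|Q|$ and the total variation of $Q$ are $\tilde O(1)$.

Let $\tilde\theta_n$ be the centre of an interval of length $2n^{-1/4}$ containing the largest number of observations. Our estimator $\theta_n$ is any measurable maximizer of (1) over $|x-\tilde\theta_n|\le n^{-1/5}$. The kernel may have integral zero, since $f_n$ serves only to locate the kink.

## 3 Toward the upper bounds

For $f$ in either class put

$$\begin{gathered}A=-2h\int_0^1Q(u)p'(hu)\,du,\qquad B=2h\int_0^1Q(u)r(hu)\,du,\\ V=2h\int_0^1Q(u)^2p(hu)\,du.\end{gathered}\tag{10}$$

Uniform convergence in law refers to the supremum distance between distribution functions.

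**Proposition 1** Assume $\mathcal K$. Suppose that, uniformly over the class, $A$ and $V$ eventually exceed a positive constant and $nB^2/V\to0$. Then, uniformly over the class,

$$A\sqrt{n/V}\,(\theta_n-\theta)\xrightarrow{\mathcal L}N(0,1).$$

**Proof** All bounds below are uniform in $f$. Let $w=n^{-1/4}$. The interval of length $2w$ centred at $\theta$ has probability $2wf(\theta)-O(w^2)$. If the centre is at distance at least $n^{-1/5}/2$ from $\theta$, then by (5) the probability is at most $2w(f(\theta)-bn^{-1/5}/4)$ for large $n$. The gap is of order $n^{-9/20}$, whereas the empirical distribution function has error $O_P(n^{-1/2})$. Hence $\mathbb P(|\tilde\theta_n-\theta|\le n^{-1/5}/2)\to1$.

Let $\psi$ be the right-continuous version of $\operatorname{sign}(t)Q(|t|/h)1\{|t|\le h\}$, and put $S(x)=n^{-1}\sum_i\psi(X_i-x)$. The function $f_n$ is Lipschitz, with $f_n'=S/h^2$ almost everywhere. The variable $\psi(X_1-\theta)$ is bounded by $\tilde O(1)$ and has mean $B$ and second moment $V$. By the Berry–Esseen theorem, $\sqrt{n/V}\,S(\theta)\to N(0,1)$ in law.

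Let $|y|\le2n^{-1/5}$. The remainder $f(\theta+t+y)-f(\theta+t)-yf'(\theta+t)$ is $O(y^2)$ for $|y|<|t|\le h$, and $O(|y|)$ for $0<|t|\le|y|$. Therefore

$$\mathbb ES(\theta+y)=B-Ay+\tilde O(y^2).$$

On intervals of length at most $2n^{-1/5}$, empirical and true probabilities differ uniformly by $\tilde O_P(n^{-3/5})$. This follows from Bernstein's inequality on a grid of quantiles; see also Stute (1982). Since $\psi(X-x)=\int1\{X\ge x+t\}\,d\psi(t)$, we obtain, uniformly in $y$,

$$S(\theta+y)=S(\theta)-Ay+\tilde O(y^2)+\tilde O_P(n^{-3/5}).\tag{11}$$

Put $y_0=S(\theta)/A=\tilde O_P(n^{-1/2})$ and use $y^2\le2n^{-1/5}(|y-y_0|+|y_0|)$. By (11), with probability tending to one, $S(\theta+y)$ has the sign of $y_0-y$ whenever $|y-y_0|\ge n^{-11/20}$. So $\mathbb P(|\theta_n-\theta-y_0|\le n^{-11/20})\to1$. As $A=\tilde O(1)$, the assertion follows. $\square$

Our kernels will annihilate prescribed powers. For a finite set $E\subset\mathbb N$ and an integer $k\ge0$ put

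$$U_E(k)=\sum_{\mu\in E\setminus\{k\}}\log\frac{k+\mu+1}{|k-\mu|},\qquad \Pi_E=\prod_{\lambda\in E}\Big(1+\frac1\lambda\Big).$$

The classical distance formula behind Müntz's theorem (Borwein and Erdélyi, 1995, Section 4.2) states that, in $L^2[0,1]$,

$$\operatorname{dist}\big(u^k,\ \operatorname{span}\{u^\mu:\mu\in E\setminus\{k\}\}\big)=\frac{e^{-U_E(k)}}{\sqrt{2k+1}}.\tag{12}$$

Let $R$ be the projection onto the orthogonal complement of $\{u^\lambda:\lambda\in E\}$. Put $Q_E=\Pi_E^2\,R1$, which is a multiple of a Müntz–Legendre polynomial, and $\Psi(z)=\int_0^1Q_E(u)u^z\,du$.

**Lemma 1** We have $\int Q_E=1$, $\int Q_E^2=\Pi_E^2$ and

$$\Psi(z)=\frac{\Pi_E}{z+1}\prod_{\lambda\in E}\frac{\lambda-z}{\lambda+1+z}.\tag{13}$$

For integers $j\ge1$,

$$|\Psi(j)|\le\frac{j+1}{\Pi_E},\qquad\|Ru^j\|_2\le\frac{(j+1)^2}{\Pi_E^2}.\tag{14}$$

Along any sequence of sets with $\Pi_E\to\infty$,

$$\int_0^1uQ_E(u)^2\,du=o(\Pi_E^2).\tag{15}$$

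**Proof** By partial fractions, the right side of (13) is the transform of a polynomial in $\operatorname{span}\{1,u^\lambda:\lambda\in E\}$. Its constant term is the residue at $-1$, namely $\Pi_E^2$. It is orthogonal to each $u^\lambda$, so it equals $Q_E$. Hence $\int Q_E=\Psi(0)=1$ and $\int Q_E^2=\Pi_E^2\Psi(0)$.

By (13),

$$(j+1)|\Psi(j)|=\prod_{\lambda\in E}\frac{|\lambda-j|(\lambda+1)}{\lambda(\lambda+1+j)}.$$

A factor is at most $1+1/\lambda$ if $\lambda\le j$, and at most $(1+1/\lambda)^{-1}$ if $\lambda>j$. Since $\prod_{\lambda\le j}(1+1/\lambda)\le j+1$, the first bound in (14) follows. The second follows from $\|Ru^j\|_2\le(j+1)|\Psi(j)|/\Pi_E$, a consequence of (12) and (13).

Finally, Plancherel's theorem in the variable $\log u$ gives

$$\Pi_E^{-2}\int_0^1uQ_E^2\,du=\frac1{2\pi}\int_{\mathbb R}\prod_{\lambda\in E}\frac{\lambda^2+\xi^2}{(\lambda+1)^2+\xi^2}\,\frac{d\xi}{1+\xi^2}.$$

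For fixed $\xi$, each factor is at most $1-c_\xi/\lambda$ with $c_\xi>0$. Now $\sum_E1/\lambda\to\infty$, so dominated convergence yields (15). $\square$

## 4 Toward the lower bounds

We shift the peak and conceal most of the shift by an admissible change of the flanks. Let $f_0$ be inner, with mode $0$ without loss of generality, and let $1<H<\rho$.

A *direction* is a Lipschitz function $g$ on $(-H,H)$ whose flanks about $0$ are smooth on $[0,H)$, satisfy (6), and have $\|g\|_*<\infty$. A *loss function* is a bounded, continuous, nondecreasing $\ell:[0,\infty)\to[0,\infty)$. The letter $Z$ denotes a standard normal variable.

**Proposition 2** Let $g_n$ be directions, $s_n=(g_n-f_0')1_{(-H,H)}$ and $I_n=\int s_n^2/f_0$. Suppose that

$$\int s_n=0,\qquad\sup|g_n|+\operatorname{Lip}(g_n)+I_n^{-1}=\tilde O(1),\qquad\|g_n\|_*=o(\sqrt{nI_n}).\tag{16}$$

Then for all estimators $T_n$, loss functions $\ell$ and neighbourhoods $W$ of $f_0$,

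$$\liminf_{n\to\infty}\ \sup_{f\in W,\ f\text{ inner}}\mathbb E_f\,\ell\big(\sqrt{nI_n}\,|T_n-\theta(f)|\big)\ge\mathbb E\,\ell(|Z|).\tag{17}$$

**Proof** Fix $v\in\mathbb R$ and put $\epsilon=v/\sqrt{nI_n}=\tilde O(n^{-1/2})$. Define

$$\tilde f_\epsilon(x)=\begin{cases}f_0(x-\epsilon)+\epsilon g_n(x-\epsilon),&|x-\epsilon|<H,\\ f_0(x),&\text{otherwise.}\end{cases}$$

The difference $\tilde f_\epsilon-f_0-\epsilon s_n$ vanishes for $|x|>H+|\epsilon|$. It is $\tilde O(|\epsilon|)$ within distance $|\epsilon|$ of the points $0,\pm H$, and $\tilde O(\epsilon^2)$ elsewhere. Hence $\int\tilde f_\epsilon=1+\tilde O(\epsilon^2)$. Since $f_0$ is bounded away from zero near $[-H,H]$, the normalized function $f_\epsilon=\tilde f_\epsilon/\int\tilde f_\epsilon$ is a density for large $n$, and $f_\epsilon\to f_0$.

We check that $f_\epsilon$ is eventually inner, with mode $\epsilon$. Its flanks about $\epsilon$ are positive and smooth on $[0,H)$ and satisfy (6). By (16), $\|f_\epsilon\|_*\to\|f_0\|_*<1$. Moreover,

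$$\tilde f_\epsilon(\epsilon+y)-\tilde f_\epsilon(\epsilon)\le\begin{cases}-b'\min(|y|,1)+\tilde O(|\epsilon|)\,|y|,&|y|<H,\\-b'+\tilde O(|\epsilon|),&|y|\ge H,\end{cases}$$

so (5) holds with a constant larger than $b$.

Write $f_\epsilon/f_0=1+\epsilon s_n/f_0+\zeta$. Under $f_0$, the variable $\zeta(X_1)$ has mean zero and second moment $\tilde O(|\epsilon|^3)=o(1/n)$. Both $\zeta$ and $\epsilon s_n/f_0$ are uniformly $\tilde O(n^{-1/2})$. Expanding the logarithm gives

$$\sum_i\log\frac{f_\epsilon}{f_0}(X_i)=vZ_n-\frac{v^2}2+o_P(1),\qquad Z_n=\frac1{\sqrt{nI_n}}\sum_i\frac{s_n}{f_0}(X_i)\xrightarrow{\mathcal L}N(0,1).$$

The family indexed by $v$ is thus locally asymptotically normal with unit information, and $\sqrt{nI_n}\,\theta(f_\epsilon)=v$. For such a family, the Hájek–Le Cam theorem bounds the asymptotic maximal risk for $v$, over large finite sets of $v$, from below by the risk of $Z$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). This is (17). $\square$

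A standard category argument converts (17) into a statement about one fixed density.

**Proposition 3** Let $\tau_n>0$. Suppose that for every inner $f_0$ and every $\delta>0$ there are directions satisfying (16) with $\limsup nI_n\tau_n^2\le\delta$. Then, for any estimators $T_n$, every neighbourhood of an inner density contains an $f$ such that

$$|T_n-\theta(f)|/\tau_n\to\infty\quad\text{in }\mathbb P_f\text{-probability along a subsequence.}\tag{18}$$

**Proof** The closure $\mathcal X$ of the set of inner densities is complete. The sets

$$\mathcal X_m=\{f\in\mathcal X:\ \mathbb P_f(|T_n-\theta(f)|\le m\tau_n)\ge1/m\ \text{ for all }n\ge m\}$$

are closed, because $\theta(f)$ is continuous and the law of a sample of fixed size is continuous in total variation.

Apply (17) with a loss function equal to $0$ on $[0,2m\sqrt\delta]$ and to $1$ on $[3m\sqrt\delta,\infty)$, where $\delta$ is so small that $\mathbb E\ell(|Z|)>1-1/m$. It shows that every neighbourhood of an inner density contains an inner density outside $\mathcal X_m$. So each $\mathcal X_m$ is nowhere dense. By Baire's theorem, the complement of $\bigcup_m\mathcal X_m$ is dense in $\mathcal X$, and its members satisfy (18). $\square$

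## 5 A criterion for the parametric rate

By the Denjoy–Carleman theorem (Hörmander, 1983, Theorem 1.3.8), the condition $\sum_kM_{k-1}/M_k=\infty$ is equivalent to quasi-analyticity. This means that a function on an interval with $|v^{(k)}|\le M_k$ for all $k$ vanishes identically if its Taylor series vanishes at one point.

The next lemma is a form of Carleman's (1926) summation formula. The dilation step in its proof is taken from Thilliez (2008, Section 2.3).

**Lemma 2** If $\sum_kM_{k-1}/M_k=\infty$ and $f\in\mathcal F_C$, then $r$ is a uniform limit on $[0,1)$ of linear combinations of the powers $t^\lambda$, $\lambda\in\Lambda$.

**Proof** Let $Y$ be the space of $v\in C^\infty[0,1]$ with $\|v\|=\sup_k\|v^{(k)}\|_\infty/M_k<\infty$. Let $\eta_m$ be the norm of the functional $v\mapsto v(1)$ on the subspace where $v^{(k)}(0)=0$ for $k<m$. The unit ball of $Y$ is compact in $C^\infty[0,1]$, so quasi-analyticity forces $\eta_m\to0$.

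Extend the functional to $Y$ with the same norm. The extension differs from $v(1)$ by a linear combination of the $v^{(k)}(0)$, $k<m$. Thus there are numbers $w_{m,k}$ with

$$\Big|v(1)-\sum_{k<m}w_{m,k}v^{(k)}(0)\Big|\le\eta_m\|v\|\qquad(v\in Y).$$

Taking $v(u)=r(tu)$ gives $|r(t)-\sum_{k<m}w_{m,k}r^{(k)}(0)t^k|\le\eta_m$. By (6), only $k\in\Lambda$ contribute. $\square$

**Theorem 1** For a class $\mathcal F_C$ containing an inner density, the following are equivalent.

1. $\sum_kM_{k-1}/M_k=\infty$ and $\sum_{\lambda\in\Lambda}1/\lambda<\infty$.
2. For some kernel (9) and bandwidth, neither depending on $n$, we have $\sqrt n(\theta_n-\theta)/\sigma(f)\to N(0,1)$ in law, uniformly over $\mathcal F_C$, where $\sigma(f)$ is positive and bounded.
3. There are estimators with $\sqrt n\,(T_n-\theta(f))=O_P(1)$ for each fixed $f\in\mathcal F_C$.

**Proof** *1 implies 2.* By (12), the distance from $u$ to the span of $\{u^{\lambda+1}:\lambda\in\Lambda\}$ is $3^{-1/2}\prod_\Lambda\lambda/(\lambda+3)>0$. So some $v\in L^2[0,1]$ is orthogonal to these powers and has $\int uv(u)\,du=1$. Put $Q(u)=\int_u^1v$. Then $\int Q=1$ and $\int Q(u)u^\lambda\,du=0$ for $\lambda\in\Lambda$, so $B=0$ by Lemma 2.

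Uniformly in $f$ we have $A=2ha+O(h^2)$ and $p(hu)\ge b-O(h)$. For a small fixed $h$, Proposition 1 therefore applies, with $\sigma(f)=\sqrt V/A$.

*2 implies 3.* This is immediate.

*3 implies 1.* Suppose that statement 1 fails. We claim that the directions are dense in $L^2(-H,H)$.

If $\sum_\Lambda1/\lambda=\infty$, consider $P_0(|y|)+\operatorname{sign}(y)P_1(|y|)$, where $P_0$ is any polynomial and $P_1$ is a polynomial with exponents in $\Lambda$. These are directions. They are dense because, by (12), the $P_1$ approximate every monomial.

If instead the numbers $\alpha_k=M_{k-1}/M_k$ are summable, put $\alpha_k'=\min(\alpha_k,\eta)$ with $\eta>0$. This changes finitely many terms, and $\sum\alpha_k'\to0$ as $\eta\to0$. Let $\varphi$ be continuous with compact support in $(-H,H)\setminus\{0\}$. Convolve it with the uniform densities on all the intervals $[-\alpha_k',\alpha_k']$, as in Hörmander (1983, Theorem 1.3.5). The $k$th derivative of the result is bounded by $\|\varphi\|_\infty/(\alpha_1'\cdots\alpha_k')=O(M_k)$. For small $\eta$ the result vanishes near $0$, so it is a direction, and it tends to $\varphi$ as $\eta\to0$. This proves the claim.

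For any inner $f_0$, we can now choose a direction $g$ that makes $s=g-f_0'$ arbitrarily small in $L^2(-H,H)$. Subtracting a constant from $g$ gives $\int s=0$ without increasing this norm. The information $I=\int s^2/f_0$ is then arbitrarily small, and it is positive because $s$ jumps at $0$. Proposition 3, with $g_n=g$ and $\tau_n=n^{-1/2}$, shows that statement 3 fails. $\square$

**Remarks** (a) For the Gevrey bounds $M_k=(k!)^s$, $s>1$, even symmetry at every order does not give the parametric rate. For $M_k=k!$, symmetry may fail at all squares, but not at all primes.

(b) Suppose $\sum_\Lambda1/\lambda<\infty$. The kernel above also works on $\mathcal F_A$, with the Taylor series of $r$ in place of Lemma 2. Proposition 2 with a constant direction excludes a faster uniform rate. So the minimax rate on $\mathcal F_A$ is then $n^{-1/2}$.

## 6 The exact bound for analytic flanks

When $\sum_\Lambda1/\lambda=\infty$, the kernel cannot annihilate all the asymmetric powers, and we must select some of them. For large $n$ put

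$$L=\tfrac12\log n-\sqrt{\log n},\qquad D=(\log n)^2.$$

Let $E_n$ maximize

$$L\,|E|-\sum_{\lambda<\mu,\ \lambda,\mu\in E}\log\frac{\lambda+\mu+1}{\mu-\lambda}$$

over all $E\subset\Lambda\cap[1,D]$. Write $U=U_{E_n}$ and $\Pi_n=\Pi_{E_n}$. Removing or adding one element cannot increase the criterion, so

$$U\le L\ \text{ on }E_n,\qquad U\ge L\ \text{ on }(\Lambda\cap[1,D])\setminus E_n.\tag{19}$$

The first inequality will keep the alternatives of the lower bound inside the class. The second will control the bias of the estimator. The two bounds match because one set serves both purposes.

**Proposition 4** There is an absolute constant $c>0$ with $\Lambda\cap[1,cL]\subset E_n$ for large $n$. For every $\Lambda$ we have $\Pi_n\asymp\Pi(\log n)$. If $|\Lambda\cap[1,x]|/x\to\kappa$, then

$$\Pi_n\sim\Pi\Big(\frac{\log n}{\pi\kappa}\Big)\ \text{ if }\kappa>0,\qquad\Pi_n\sim\Pi(\log n)\ \text{ if }\kappa=0.\tag{20}$$

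**Proof** *The order.* If $\lambda\ne\mu$ both lie in $[x,2x]$, then $\mu$ contributes at least $\log3>1$ to $U(\lambda)$. Hence (19) gives, for $L\ge1$,

$$|E_n\cap[x,2x]|\le L+1,\qquad\sum_{\lambda\in E_n,\ \lambda\ge x}\frac1\lambda\le\frac{4L}x.\tag{21}$$

For $k\ge1$, the term of $U(k)$ belonging to $\mu$ is at most $\log(1+3k/|k-\mu|)$. So the terms with $|\mu-k|\le\delta L$, and those with $\mu\ge x$ where $x\ge2k$, contribute to $U(k)/L$ at most

$$2\int_0^\delta\log\Big(1+\frac{3k}{Lt}\Big)dt\qquad\text{and}\qquad\frac{24k}x,\tag{22}$$

respectively. Taking $\delta=1$ and $x=L$ shows that $U(k)<L$ for $k\le cL$, with an absolute $c\in(0,1/\pi)$. By (19), $\Lambda\cap[1,cL]\subset E_n$. Consequently

$$\log\frac{\Pi_n}{\Pi(cL)}=\sum_{\lambda\in E_n,\ \lambda>cL}\log\Big(1+\frac1\lambda\Big),\tag{23}$$

which lies in $[0,4/c]$ by (21). Since $\Pi(cL)\asymp\Pi(\log n)$, the order of $\Pi_n$ follows.

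*The limit problem.* Suppose that $\Lambda$ has density $\kappa$. Let $\nu$ be a vague subsequential limit on $(0,\infty)$ of the measures $L^{-1}\sum_{\lambda\in E_n}\delta_{\lambda/L}$. Then

$$0\le\nu\le\kappa\,dy,\qquad\nu[x,2x]\le1\quad(x>0).\tag{24}$$

By (21), the sum (23) tends to $\int_c^\infty y^{-1}\nu(dy)$ along the subsequence. If $\kappa=0$, then $\nu=0$ and $\Pi(cL)\sim\Pi(\log n)$, which proves (20).

Let $\kappa>0$, and put

$$G_\nu(z)=\int\log\Big|\frac{z+y}{z-y}\Big|\,\nu(dy),\qquad\operatorname{Re}z\ge0.$$

The bounds (22) control the singularity and the tail, so $U(k)/L\to G_\nu(x)$ whenever $k/L\to x>0$. Each point in the support of $\nu$ is a limit of points of $E_n/L$. Each point in the support of $\kappa\,dy-\nu$ is a limit of points of $(\Lambda\setminus E_n)/L$. As $D/L\to\infty$, (19) gives, with supports taken in $(0,\infty)$,

$$G_\nu\le1\ \text{ on }\operatorname{supp}\nu,\qquad G_\nu\ge1\ \text{ on }\operatorname{supp}(\kappa\,dy-\nu).\tag{25}$$

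This is a constrained equilibrium problem of the kind studied by Rakhmanov (1996) and Dragnev and Saff (1997). We solve it directly.

*Uniqueness.* Under (24), $G_\nu$ is continuous on the closed half-plane and vanishes on the imaginary axis. Its Laplacian in the open half-plane is $-2\pi\nu$. Splitting the integral at $|z|/2$ and $2|z|$ shows that $0\le G_\nu(z)\le G_\nu(|z|)=O(\log|z|)$ at infinity.

Let $\nu$ and $\nu'$ both satisfy (24) and (25), and suppose that $G_\nu(x)>G_{\nu'}(x)$ at some $x>0$. Then $G_\nu(x)>1$ or $G_{\nu'}(x)<1$. In either case (25) gives $\nu\le\nu'$ near $x$. Thus $(G_\nu-G_{\nu'})^+$ is subharmonic in the half-plane, and it vanishes by the Phragmén–Lindelöf principle. Exchanging the two measures gives $G_\nu=G_{\nu'}$, so $\nu=\nu'$.

*The solution.* Put $\beta=1/(\pi\kappa)$, and let $\nu^*$ have density

$$w(y)=\frac{2\kappa}\pi\arcsin\min\Big(1,\frac\beta y\Big)=\frac{2\kappa}\pi\int_0^{\pi/2}1\Big\{y<\frac\beta{\sin\omega}\Big\}\,d\omega.$$

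Since $w(y)\le\kappa\min(1,\beta/y)$, condition (24) holds. The identity $\int_0^T\log\frac{x+y}{|x-y|}\,dy=\int_0^x\log|T^2/t^2-1|\,dt$ yields

$$G_{\nu^*}(x)=\kappa\int_0^x\big(J(\beta^2/t^2)-J(0)\big)dt,\qquad J(s)=\frac2\pi\int_0^{\pi/2}\log|s-\sin^2\omega|\,d\omega.$$

The function $J$ is the logarithmic potential of the arcsine law. It is constant on $[0,1]$ and increasing on $[1,\infty)$. So $G_{\nu^*}$ increases on $(0,\beta]$ and is constant afterwards. Substituting $y=xt$ and letting $x\to\infty$ identifies the constant as

$$\frac{2\kappa\beta}\pi\int_0^\infty\log\frac{1+t}{|1-t|}\,\frac{dt}t=\pi\kappa\beta=1.$$

Hence $\nu^*$ satisfies (25), and every limit $\nu$ equals $\nu^*$.

The sum (23) therefore converges to

$$\frac{2\kappa}\pi\int_0^{\pi/2}\log\frac\beta{c\sin\omega}\,d\omega=\kappa\log\frac{2\beta}c.$$

This is also the limit of $\log\big(\Pi(\beta\log n)/\Pi(cL)\big)$, which proves (20). $\square$

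Now put

$$\sigma_n(f)=\frac{\Pi_n}{a(f)}\sqrt{\frac{f(\theta)}{2n}}.$$

**Theorem 2** Let $\sum_{\lambda\in\Lambda}1/\lambda=\infty$, and let $\mathcal F_A$ contain an inner density.

1. With $Q=Q_{E_n}$ and any fixed $h\in(0,1)$, uniformly over $\mathcal F_A$,
$$\sqrt h\,(\theta_n-\theta)/\sigma_n(f)\xrightarrow{\mathcal L}N(0,1).$$
If $h=h_n\uparrow1$ sufficiently slowly, the same holds without the factor $\sqrt h$.

2. For all estimators $T_n$, loss functions $\ell$ and neighbourhoods $W$ of an inner density,
$$\liminf_{n\to\infty}\ \sup_{f\in W}\mathbb E_f\,\ell\Big(\frac{|T_n-\theta(f)|}{\sigma_n(f)}\Big)\ge\mathbb E\,\ell(|Z|).$$

3. If $\tau_n=o(\Pi(\log n)/\sqrt n)$, then for any estimators $T_n$ each such $W$ contains a fixed density satisfying (18).

**Proof** By Proposition 4, $\Pi_n\to\infty$ and $\Pi_n=O(\log n)$. A polynomial $P$ of degree at most $D$ on $[0,1]$ satisfies the Nikolskii and Markov inequalities

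$$\|P\|_\infty\le(D+1)\|P\|_2,\qquad\|P'\|_\infty\le2D^2\|P\|_\infty.\tag{26}$$

In particular, Assumption $\mathcal K$ holds.

*Part 1.* The Taylor coefficients of $p$ and $r$ are bounded by $M$. By (14) and (15), uniformly in $f$,

$$A=2ha+O\Big(\Pi_n^{-1}\sum_{j\ge1}(j+1)^2h^j\Big)=2ha+o(1),\qquad V\sim2hf(\theta)\Pi_n^2.$$

Only the exponents $\lambda\in\Lambda\setminus E_n$ contribute to $B$, and for them (13) gives $|\Psi(\lambda)|\le\Pi_ne^{-U(\lambda)}$. Those up to $D$ have $U(\lambda)\ge L$ and $\lambda>cL$. Hence

$$|B|\le\frac{2M\Pi_n}{1-h}\big(e^{-L}h^{cL}+h^D\big)=o(\Pi_n/\sqrt n).$$

Proposition 1 applies, and $\sqrt{V/n}/A\sim\sigma_n(f)/\sqrt h$. Since the convergence is uniform in $f$ for each fixed $h$, a diagonal choice gives the statement about $h_n$.

*Part 2.* Let $f_0$ be the inner density, with mode $0$, and let $p,r,a$ refer to $f_0$. Fix $H\in(1,\rho)$ and write

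$$\varphi(u)=-p'(Hu)=a+\sum_{j\ge1}\varphi_ju^j,\qquad P=\varphi-R\varphi=\sum_{\lambda\in E_n}c_\lambda u^\lambda.$$

The coefficients $\varphi_j$ decay geometrically, because $H<\rho$. The function

$$g_n(y)=r'(|y|)-\operatorname{sign}(y)P(|y|/H)$$

is a direction, since $E_n\subset\Lambda$. As $f_0'(y)=\operatorname{sign}(y)p'(|y|)+r'(|y|)$, we have

$$s_n(y)=\operatorname{sign}(y)\,(R\varphi)(|y|/H),$$

which integrates to zero. By (14), $\|R\varphi-aQ_{E_n}/\Pi_n^2\|_2=O(\Pi_n^{-2})$. Together with (15), this gives

$$I_n=H\int_0^1(R\varphi)(u)^2\Big(\frac1{f_0(Hu)}+\frac1{f_0(-Hu)}\Big)du\sim\frac{2Ha^2}{f_0(0)\Pi_n^2}=\frac H{n\sigma_n(f_0)^2}.\tag{27}$$

Since $\|P\|_2\le\|\varphi\|_2$, the second condition in (16) follows from (26) and (27). By (12) and (19),

$$|c_\lambda|\le\|P\|_2\sqrt{2\lambda+1}\,e^{U(\lambda)}=\tilde O(e^L).$$

Thus $\|g_n\|_*/\sqrt{nI_n}=\tilde O(e^{-\sqrt{\log n}})\to0$, and all of (16) holds.

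The ratio $\sigma_n(f)/\sigma_n(f_0)$ is continuous in $f$ and free of $n$. After shrinking $W$, (27) gives $1/\sigma_n(f)\ge\sqrt{nI_n}/H$ on $W$ for large $n$. Proposition 2 now yields the lower bound $\mathbb E\ell(|Z|/H)$. Let $H\downarrow1$.

*Part 3.* By (27) and Proposition 4, $nI_n\tau_n^2\to0$ for every inner $f_0$. Apply Proposition 3. $\square$

**Remarks** (a) Formula (20), with the products of Wallis and Mertens, gives the following values. Here $\gamma$ is Euler's constant.

| Orders $\Lambda$ at which symmetry may fail | Asymptotic value of $\Pi_n$ |
|---|---|
| all orders | $(\log n)/\pi$ |
| all orders above $k$ | $(\log n)/((k+1)\pi)$ |
| odd orders | $\sqrt{\log n}$ |
| prime orders | $6e^\gamma\pi^{-2}\log\log n$ |

The second row with $k=2$ is (4). The third row covers densities of the form "analytic function minus $a|x-\theta|$".

(b) For $\Lambda=\{3,4,\dots\}$, all members of $\mathcal F_A$ near the Laplace density satisfy Ziegler's assumptions on $f$. By part 3, no estimator can have error $O_P(\tau_n)$ at each density satisfying those assumptions if $\tau_n=o(n^{-1/2}\log n)$. This remains true when analytic flanks are assumed in addition.

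(c) The limit in part 1 is centred, so confidence intervals need no estimate of the bias. Let $\hat m(w)$ be the proportion of observations within $w$ of $\theta_n$, divided by $2w$. Then $\hat m(w)=f(\theta)-aw/2+O(w^2)+\tilde O_P(n^{-1/2}/w)$. With $w=n^{-1/5}$, the quantities $\hat m(w)$ and $2(\hat m(w)-\hat m(2w))/w$ are uniformly consistent for $f(\theta)$ and $a$.

(d) The set $\Lambda$ and the radius of the power series, normalized here to $1$, are taken as known. We do not treat adaptation to them, nor the exact constant when $\sum_\Lambda1/\lambda<\infty$.

## 7 Kernels vanishing at the origin

Ziegler (2003) uses the global maximizer $\hat\theta_n$ of (1), with $h\to0$ and a smooth symmetric kernel $K\ge0$ satisfying $K(0)=0$. His theorem asserts that $\sqrt{nh^3}(\hat\theta_n-\theta)$ has a normal limit.

**Example** Let $f(x)=\frac12e^{-|x|}$ and $h=n^{-1/7}$. Let $K$ be a symmetric $C^\infty$ density supported in $\frac12\le|u|\le1$. All his assumptions hold, with his smoothness index $\alpha=2$. For $|x|\le h/2$,

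$$\mathbb Ef_n(x)=\cosh(x)\,\mathbb Ef_n(0),\qquad\mathbb Ef_n(0)\to\tfrac12.$$

So $\mathbb Ef_n(h/2)$ exceeds the maximum of $\mathbb Ef_n$ on $[-h/4,h/4]$ by an amount of order $h^2$. Integration by parts gives $\sup|f_n-\mathbb Ef_n|=O_P(n^{-1/2}/h)=o_P(h^2)$. Therefore $\mathbb P(|\hat\theta_n|\le h/4)\to0$, and $\sqrt{nh^3}\,|\hat\theta_n-\theta|\to\infty$ in probability.

The step that fails in his proof is the uniform consistency of $f_n''$ near $\theta$. The kink contributes $-2ah^{-1}K((x-\theta)/h)$ to $\mathbb Ef_n''(x)$. The condition $K(0)=0$ removes this term at $x=\theta$, but its supremum in absolute value is still of order $1/h$. The kernels (9) have $K(0)=1$, and the same term then supplies the slope $A$ that locates the peak.

## References

Arias-Castro, E., Qiao, W. and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Statist.* **16** 2774–2795.

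Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities.* Springer, New York.

Carleman, T. (1926). *Les fonctions quasi analytiques.* Gauthier-Villars, Paris.

Chacón, J. E. and Fernández Serrano, J. (2024). Mode-based estimation of the center of symmetry. arXiv:2406.08241.

Cheng, M.-Y. and Raimondo, M. (2008). Kernel methods for optimal change-points estimation in derivatives. *J. Comput. Graph. Statist.* **17** 56–75.

Dragnev, P. D. and Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* **72** 223–259.

Eddy, W. F. (1980). Optimum kernel estimators of the mode. *Ann. Statist.* **8** 870–882.

Ehm, W. (1996). Adaptive kernel estimation of a cusp-shaped mode. In: *Applied Mathematics and Parallel Computing*, 109–120. Physica, Heidelberg.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34** 350–372.

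Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5** 357–368.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer, Berlin.

Müller, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20** 737–761.

Neumann, M. H. (1997). Optimal change-point estimation in inverse problems. *Scand. J. Statist.* **24** 503–521.

Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* **187** 1213–1228.

Romano, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** 629–647.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

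Stute, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10** 86–107.

Thilliez, V. (2008). On quasianalytic local rings. *Expo. Math.* **26** 1–23.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Ziegler, K. (2003). On kernel estimation of curves with non-smooth peaks. Preprint M 03/13, Technische Universität Ilmenau.
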